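\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=1.15in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[many]{tcolorbox}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Val}{\operatorname{Val}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Optimal Multi-Agent Statistical Contracts\\ via Polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chugg, Jordan, and Ramdas showed that a principal who allocates within a region called the continuous-closure deters null agents and controls post-hoc risk under arbitrary dependence. The region has exponentially many constraints. They optimize over it, for one loss and one e-collection, with a cubic-time separation oracle.

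We give an exact form of their theorem for every graphical e-collection and every loss that is convex in the amount paid to null agents. The certified allocations with a given total form the base polytope of a polymatroid, so an explicit greedy mechanism is optimal. The pathwise risk bound sharpens to an identity, and for recurrent graphs the region cannot be enlarged. For the null allocation proportion with cost weights and $m$ agents, we lower the cost of separation from $O(m^3)$ to the optimal $O(m\log m)$, and we solve the whole linear allocation problem exactly in $O(m\log^4m)$ operations. Finally, we show that both hypotheses are needed. Among strictly monotone weighted means, only graphical ones always give a polymatroid, and every nonconvex piecewise-linear loss of the null payment makes membership coNP-complete.
\end{abstract}

\section{Introduction}

We study a principal who divides a resource among $m$ agents on the strength of their statistical evidence. Some agents are null, and the principal does not know which. Building on the single-agent contracts of \citet{bates}, \citet{cjr} introduced the \emph{continuous-closure}, a data-dependent region from which any allocation may be chosen safely. Their main theorem establishes this safety. It does not say which allocations in the region are best, how much risk they carry, or whether the region could be larger. They also give three explicit mechanisms, all of which select from a smaller polytope $\Q_\Delta$. Two examples show what this restriction can cost. In both, participation costs equal one, the error level is $\Delta=0.1$, the budget is $10$, and the loss is the share paid to null agents.

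\begin{example}
\label{ex:equal}
Each of $m$ startups reports the e-value $10$, and the sponsor values only the first one's drug. Every allocation in $\Q_\Delta$ is an equal split, whereas the closure allows the whole budget to go to the first startup. The explicit mechanisms lose a factor of $m$.
\end{example}

\begin{example}
\label{ex:three}
Three advertisers report the e-values $(2,12,30)$, and the platform prefers the second. In $\Q_\Delta$ that advertiser receives at most $4$. The closure contains $(0,7,3)$.
\end{example}

The number $7$ in Example~\ref{ex:three} is the smallest average e-value of a group containing the second advertiser. We show that such minima form a submodular function, and that this function determines the geometry, the risk, and the optimal allocations of the closure.

\paragraph{Contributions.}
Section~\ref{sec:classes} defines graphical e-collections and convex losses. They include the cost-weighted collection and the null allocation proportion (NAP), the pair that \citet{cjr} analyze in detail.
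\begin{enumerate}
\item Section~\ref{sec:main} proves our main result, an exact form of Theorem~1 of \cite{cjr} for these classes. Each slice of the closure is a base polytope, the worst post-hoc loss is given by an identity, and for recurrent collections the closure is maximal. Polynomial-time optimization for NAP extends to all graphical collections.
\item Section~\ref{sec:nap} treats cost weights, where the optimal allocation has a short formula. For NAP, Proposition~1 of \cite{cjr} uses polynomially many calls to an $O(m^3)$ oracle. We find the exact optimum in $O(m\log^4m)$ operations in total, and we also handle separable concave objectives in near-linear time.
\item Section~\ref{sec:limits} gives converses for the class of weights and the class of losses.
\end{enumerate}

\paragraph{Setting and preliminaries.}
Agent $i\in[m]$ pays $c_i>0$ and produces an e-value $E_i\in[0,\infty)$, which has expectation at most one if $i$ belongs to the fixed, unknown null set $N$. Dependence between agents is arbitrary, and $\E_N$ denotes the worst-case expectation. The budget is $B\in(0,\infty]$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$, and we put $C_S=c(S)$.

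An \emph{e-collection} is a family of nonnegative statistics $E_S$, each with expectation at most one when all agents in $S$ are null. We set $E_\emptyset=0$, which is harmless because our losses vanish when $S=\emptyset$. Let $F_i=c_iE_{\{i\}}$. For a loss $\ell=(\ell_S)$ and a level $\Delta>0$, the continuous-closure is
\begin{equation}
\calA^\ell_\Delta=\big\{A\in\R^m:\ 0\le A\le F,\ \|A\|_1\le B,\ \ell_S(A)\le\Delta E_S\text{ for all }S\subseteq[m]\big\}.
\end{equation}
Theorem~1 of \cite{cjr} states that selections from it satisfy \emph{null deterrence}, $\E_N[A_i]\le c_i$ for $i\in N$, and that for every family $\calL$ of losses,
\begin{equation}
\label{eq:risk}
\E_N\Big[\sup_{\ell\in\calL}\sup_{\Delta>0}\sup_{A\in\calA^\ell_\Delta}\frac{\ell_N(A)}{\Delta}\Big]\le1.
\end{equation}
The proof bounds the supremum by $E_N$.

A \emph{rank function} is a nondecreasing submodular set function $r$ with $r(\emptyset)=0$. Its \emph{polymatroid} is $K(r)=\{A\ge0:A(T)\le r(T)\text{ for all }T\}$. The elements of total $r([m])$ form its \emph{base polytope}. We use two results of \citet{edmonds}.
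\begin{enumerate}[label=(E\arabic*)]
\item For $u\ge0$, the function $r'(T)=\min_{U\subseteq T}\{r(U)+u(T\setminus U)\}$ is a rank function, and $K(r')=K(r)\cap\{A\le u\}$.
\item Every coordinate-wise maximal element of $K(r)$ is a base. If the agents are listed in decreasing order of $v_i$, the successive increments of $r$ along the list form a base that maximizes $\sum_iv_iA_i$ over all bases. In particular, $\max_{A\in K(r)}A(T)=r(T)$.
\end{enumerate}

\section{Related Work}

\paragraph{Closure principles.}
The closest work is \cite{cjr}, which extends the e-closure principle of \citet{xu} from rejection sets to allocations. It is already known that every valid procedure is contained in \emph{some} closure, both in multiple testing \cite{xu} and for general actions \cite{bai}. Our question is what a given closure contains. \citet{bai} obtain a closed form for one related problem, maximizing the expected number of randomized rejections under the unweighted mean. \citet{ramdas} uses a closure over allocations to control a stable false discovery rate.

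\paragraph{Weighted means and graphs.}
For procedures that see only arbitrarily dependent e-values, closures of weighted means with a constant term form a complete class \cite{xu,sun}. \citet{sun} prove that the constant-free ones are admissible for the false discovery rate. Our proof of maximality adapts their mixing argument. Graphical weights are due to \citet{bretz}, and \citet{hartog} combined them with e-values to control the familywise error rate. Taking minima of e-values over supersets is a standard closed-testing operation \cite{vovk,hartog}.

\paragraph{Assortment optimization.}
Graphical weights are also the purchase probabilities of the Markov chain choice model \cite{blanchet}, where the link to optimal stopping and linear programming is familiar. For the multinomial logit model, \citet[Lemma~3.5]{barre} proved that the best revenue among assortments containing a given set is supermodular. After a change of sign and a limit, this is the cost-weighted case of our Lemma~\ref{lem:sub}. We prove the lemma for all Markov chains by a different argument, and we give a converse.

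\paragraph{Algorithms.}
We use parametric search \cite{megiddo}, planar centerpoints \cite{jadhav}, greedy allocation for concave objectives \cite{federgruen}, and bisection over nested minimizers as in parametric cut algorithms \cite{hochbaum}. The new ingredients are the prefix structure of Lemma~\ref{lem:prefix} and the splitting rule of Lemma~\ref{lem:ratio}.

\section{Graphical E-Collections and Convex Losses}
\label{sec:classes}

\paragraph{Graphical e-collections.}
Before seeing data, the principal fixes a vector $\lambda\ge0$ with $\lambda([m])\le1$ and a substochastic $m\times m$ matrix $G$. Let $(Z_n)_{n\ge0}$ be the Markov chain on $[m]$ with initial law $\lambda$ and transitions $G$, killed with the missing mass. Let $\tau_S=\inf\{n\ge0:Z_n\in S\}$. The \emph{graphical e-collection} is
\begin{equation}
E_S=\sum_{i\in S}w_{S,i}E_i,\qquad w_{S,i}=\Pr(\tau_S<\infty,\ Z_{\tau_S}=i).
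\end{equation}
It is valid because the weights sum to at most one. We call it \emph{recurrent} if $\lambda$ is a probability vector and $G$ is stochastic and irreducible. The weights then sum to one, and $F_i=c_iE_i$.

The choice $\lambda_i=G_{ji}=c_i/C_{[m]}$ gives the \emph{cost-weighted} collection $E_S=F(S)/C_S$ of \cite{cjr}. The choice $G=0$ gives weighted Bonferroni. Other graphs describe priorities and hierarchies among the agents.

\paragraph{Convex losses.}
We call $\ell$ \emph{convex} if $\ell_S(A)=\varphi(A(S),\|A\|_1)$, where each $\varphi(\cdot,W):[0,W]\to\R_{\ge0}$ is continuous and convex with $\varphi(0,W)=0$. Such a function is nondecreasing. The loss is \emph{nondegenerate} if $\varphi(W,W)>0$ for all $W>0$. NAP corresponds to $\varphi(x,W)=x/W$, with $0/0=0$. The total, budget-normalized, and excess null allocations of \cite{cjr} are also convex, as is $\varphi(x,W)=(x/W)^p$ for $p\ge1$.

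\paragraph{Closed evidence.}
Define the nondecreasing set function
\begin{equation}
\rho(T)=\min_{S\supseteq T}E_S.
\end{equation}

\begin{lemma}
\label{lem:sub}
For every graphical e-collection and every $E\in\R^m_{\ge0}$, $\rho$ is a rank function.
\end{lemma}

\begin{proof}
Let $H_S(x)$ be the value of $E_S$ when the chain starts at $x$, so that $E_S=\lambda\cdot H_S$. Then $H_S=E$ on $S$ and $H_S=GH_S$ off $S$. We use the usual comparison principle, which follows by iterating its last hypothesis:
\begin{equation}
\label{eq:compare}
D\ge0,\quad D\ge E\text{ on }S,\quad D\ge GD\text{ off }S\quad\Longrightarrow\quad D\ge H_S.
\end{equation}
Put $J_T(x)=\min_{S\supseteq T}H_S(x)$. This is nondecreasing in $T$ and at most $E_x$. Hence the set $\Sigma_T=\{x:J_T(x)=E_x\}$ grows with $T$, and it contains $T$. If $x\notin\Sigma_T$, a set $S$ attaining $J_T(x)$ omits $x$, so $J_T(x)=(GH_S)(x)\ge(GJ_T)(x)$. By~\eqref{eq:compare}, $J_T\ge H_{\Sigma_T}$. The reverse inequality holds by definition. Thus
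\begin{equation}
\label{eq:stop}
J_T=H_{\Sigma_T}\quad\text{and}\quad\rho(T)=\lambda\cdot J_T.
\end{equation}
Given $T$ and $T'$, let $D=J_T+J_{T'}-J_{T\cap T'}$ and $\Sigma=\Sigma_T\cup\Sigma_{T'}$. Since $D\ge\max\{J_T,J_{T'}\}$, we have $D\ge0$, and $D\ge E$ on $\Sigma$. Since $\Sigma_{T\cap T'}\subseteq\Sigma$, equation~\eqref{eq:stop} gives $D=GD$ off $\Sigma$. Therefore $D\ge H_\Sigma\ge J_{T\cup T'}$. Taking the inner product with $\lambda$ proves submodularity.
\end{proof}

\section{Exact Continuous-Closure for Convex Losses}
\label{sec:main}

Fix a convex loss, a level $\Delta$, and a finite total $0<W\le B$. Let
\[
\psi_W(e)=\max\{x\in[0,W]:\varphi(x,W)\le\Delta e\}
\]
be the largest payment to a group that evidence $e$ can justify. Put $h_W(U)=\psi_W(\rho(U))$ for $U\ne\emptyset$ and $h_W(\emptyset)=0$, and define
\begin{equation}
\label{eq:rank}
r_W(T)=\min_{U\subseteq T}\{h_W(U)+F(T\setminus U)\}.
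\end{equation}
Note that $r_W\le W$. Suppose the principal values a unit given to agent $i$ at $v_i\in\R$, which may depend on the data.

\begin{tcolorbox}[colback=pink,colframe=white,boxrule=0pt,sharp corners]
\textbf{Greedy mechanism with total $W$}
\begin{enumerate}[nosep,topsep=0.1cm]
\item Order the agents so that $v_{\sigma(1)}\ge\dots\ge v_{\sigma(m)}$. Let $T_k=\{\sigma(1),\dots,\sigma(k)\}$ and $T_0=\emptyset$.
\item Allocate $A_{\sigma(k)}=r_W(T_k)-r_W(T_{k-1})$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}
\label{thm:main}
Fix a graphical e-collection.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every convex loss, $r_W$ is a rank function. The slice $\{A\in\calA^\ell_\Delta:\|A\|_1=W\}$ is nonempty if and only if $r_W([m])=W$. In that case it is the base polytope of $r_W$, and the greedy mechanism maximizes $\sum_iv_iA_i$ over it.
\item If $\calL$ is a family of convex losses with a nondegenerate member, then for every $N$ and every realization of the e-values,
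\begin{equation}
\label{eq:identity}
\sup_{\ell\in\calL}\sup_{\Delta>0}\sup_{A\in\calA^\ell_\Delta}\frac{\ell_N(A)}{\Delta}=\min_{S\supseteq N}E_S.
\end{equation}
\item Suppose that the collection is recurrent, $\ell$ is convex and nondegenerate, and $B>\max_ic_i$. Enlarge the closure, at one evidence vector and one level, by one allocation $A\ge0$ with $\|A\|_1\le B$. Then for some $N$ and some joint law of the e-values with means at most one on $N$, either~\eqref{eq:risk} fails for $\calL=\{\ell\}$, or a selection at a data-dependent level violates null deterrence.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $A\ge0$ with total $W$, the loss constraints say that $A(S)\le\psi_W(E_S)$ for all nonempty $S$. Since $A(\cdot)$ and $\psi_W$ are nondecreasing, they are equivalent to $A(T)\le h_W(T)$ for all $T$.

The function $\psi_W$ is concave because $\{(e,x):\varphi(x,W)\le\Delta e\}$ is convex. Let $a=\rho(T\cap T')$, $b=\rho(T)$, and $b'=\rho(T')$, so that $a\le\min\{b,b'\}$. Lemma~\ref{lem:sub} and concavity give
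\[
\psi_W(\rho(T\cup T'))+\psi_W(a)\le\psi_W(b+b'-a)+\psi_W(a)\le\psi_W(b)+\psi_W(b').
\]
Lowering the value at $\emptyset$ to zero preserves submodularity, so $h_W$ is a rank function. By (E1), $r_W$ is a rank function and the slice equals $\{A\in K(r_W):\|A\|_1=W\}$. As $r_W([m])\le W$, the remaining claims follow from (E2).

(ii) If $A\in\calA^\ell_\Delta$ and $S\supseteq N$, then $\ell_N(A)\le\ell_S(A)\le\Delta E_S$. The left side is therefore at most $\rho(N)$. If $\rho(N)=0$, the zero allocation attains this value.

Otherwise, let $N_+=\{i\in N:F_i>0\}$. Every $i\in N\setminus N_+$ has $\rho(\{i\})=0$, so submodularity gives $\rho(N_+)=\rho(N)>0$. Take a nondegenerate loss in $\calL$, and choose
\[
W=\min\Big\{B,\min_{i\in N_+}F_i\Big\},\qquad\Delta=\frac{\varphi(W,W)}{\rho(N)}.
\]
A set $U\subseteq N$ either contains $N_+$, in which case $h_W(U)=W$, or satisfies $F(N\setminus U)\ge W$. Hence $r_W(N)=W=r_W([m])$. By (i), the greedy allocation that lists $N$ first lies in the closure. It has $A(N)=W$, so $\ell_N(A)/\Delta=\rho(N)$.

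(iii) Let $A$ be added at the evidence vector $e$ and the level $\Delta$. Either $\ell_S(A)>\Delta\,w_S\cdot e$ for some nonempty $S$, or $A_i>c_ie_i$ for some $i$. In the second case put $S=\{i\}$. For small $\epsilon>0$, define $e'_j=(1-\epsilon e_j)/(1-\epsilon)>0$ for $j\in S$. For $j\notin S$, let $e'_j$ be the mean of $e'_{Z_{\tau_S}}$ when the chain starts at $j$. Take $N=S$, and let $E=e$ with probability $\epsilon$ and $E=e'$ otherwise. The null e-values have mean one.

By the strong Markov property, $w_T\cdot e'=w_S\cdot e'$ for all $T\supseteq S$. So at $e'$ the supremum in~\eqref{eq:identity} equals $w_S\cdot e'$. In the first case, the post-hoc risk of the enlarged region is thus at least
\[
\epsilon\,\ell_S(A)/\Delta+(1-\epsilon)\,w_S\cdot e'=1+\epsilon\big(\ell_S(A)/\Delta-w_S\cdot e\big)>1.
\]
In the second case, $e'$ is a positive constant vector and $c_ie_i'\le B$ for small $\epsilon$. Paying $c_ie'_i$ to agent $i$ alone is then certified at $e'$ at a large enough level. Select this payment at $e'$ and $A$ at $e$, or select $A$ throughout if $e=e'$. The expected payment is at least $\epsilon A_i+c_i(1-\epsilon e_i)>c_i$.
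\end{proof}

\begin{remark}
The right side of~\eqref{eq:identity} is at most $E_N$, so the identity implies~\eqref{eq:risk} for these classes. Part (iii) concerns guarantees that must hold for all e-values. Knowing more about their distribution may permit a larger region.
\end{remark}

The minimum-cut reduction in \cite{cjr} relies on the quadratic form of the cost-weighted constraints. Lemma~\ref{lem:sub} removes the need for that form. The next proof is in Appendix~\ref{app:proofs}.

\begin{proposition}
\label{prop:poly}
For every graphical e-collection with rational data, $\rho$ can be evaluated in polynomial time, and linear objectives can be maximized over the NAP closure in polynomial time.
\end{proposition}

\section{Optimal Allocations for NAP}
\label{sec:nap}

This section uses the cost-weighted collection, with the agents labeled so that $E_1\le\dots\le E_m$. We write $[0]=\emptyset$. Proofs are in Appendix~\ref{app:proofs}.

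\subsection{An explicit optimal policy}

The minimum in~\eqref{eq:rank} ranges over all subsets. For cost weights, prefixes in the order of the e-values suffice.

\begin{lemma}
\label{lem:prefix}
Let $\psi:\R_{\ge0}\to\R_{\ge0}$ be concave and nondecreasing. Put $h(U)=\psi(\rho(U))$ for $U\neq\emptyset$ and $h(\emptyset)=0$. Then $h(U)-F(U)$ has a largest minimizer $U_T$ among the subsets of $T$. The set $U_T$ grows with $T$ and equals $T\cap[j]$ for some $0\le j\le m$.
\end{lemma}

Write $\P_\Delta$ for the NAP closure and let $\bar W=\min\{B,F([m])\}$. As in Proposition~2 of \cite{cjr}, the constraint $S=[m]$ forces $\P_\Delta=\{0\}$ when $\Delta E_{[m]}<1$. Otherwise, multiples of $F$ attain every total in $[0,\bar W]$. For these totals, $\psi_W(e)=W\min\{1,\Delta e\}$, and Lemma~\ref{lem:prefix} gives, for $k\ge1$,
\begin{equation}
\label{eq:explicit}
r_W(T_k)=\min\{W,q_k(W)\},\qquad q_k(W)=\min_{0\le j\le m}\big\{\Delta W\rho(T_k\cap[j])+F(T_k\setminus[j])\big\}.
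\end{equation}
Moreover, $\rho(U)=\min_lE_{U\cup[l]}$, since an average is reduced by adding exactly the values below it. The greedy mechanism is thus explicit. By summation by parts, its value is
\begin{equation}
\label{eq:value}
\Val(W)=v_{\sigma(m)}W+\sum_{k<m}\big(v_{\sigma(k)}-v_{\sigma(k+1)}\big)\min\{W,q_k(W)\}.
\end{equation}
This function is concave and piecewise linear. Running the mechanism at a maximizer in $[0,\bar W]$ is optimal over all of $\P_\Delta$.

\subsection{Optimization in near-linear time}

We count arithmetic operations and comparisons, and take $m\ge2$. All the algorithms are deterministic.

\begin{theorem}
\label{thm:fast}
The polytope $\P_\Delta$ has the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Membership and separation take $O(m\log m)$ operations. Every algebraic computation tree deciding whether $A\in\P_\Delta$, with the e-values as part of the input, has depth $\Omega(m\log m)$.
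\item Every linear objective can be maximized exactly in $O(m\log^4m)$ operations.
\item Let $V(A)=\sum_iV_i(A_i)$, where $V_i$ is concave and continuously differentiable on $[0,F_i]$ with $|V_i'|\le L$. Suppose that $d_i(p)=\max\{a\in[0,F_i]:V_i'(a)\ge p\}$, with $\max\emptyset=0$, takes $O(1)$ operations to evaluate. For $0<\epsilon\le1/2$, an element of $\P_\Delta$ within $\epsilon L\bar W$ of the optimal value can be found in $O(m\log m\,\log^2(m/\epsilon))$ operations.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) cover both objectives in the experiments of \cite{cjr}. The allocation in (iii) is exactly feasible, so the approximation does not affect null deterrence or risk control.

\section{Necessity of the Two Hypotheses}
\label{sec:limits}

We now ask whether other weights or losses could work. Consider a general weighted-mean collection $E_S=w_S\cdot E$, where $w_S$ is a probability vector on $S$. Call it \emph{strictly monotone} if $w_{[m]\setminus\{j\},i}>w_{[m],i}>0$ for all $i\ne j$. That is, removing one agent from the full pool raises the weight of every other agent, as happens with cost weights. Let
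\[
K_E=\{A\ge0:A(S)\le E_S\text{ for all }S\}.
\]
When $B=\infty$ and $\Delta\le\min_ic_i$, the closure for the total null allocation is $\Delta K_E$.

\begin{theorem}
\label{thm:limits}
Let $m\ge2$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For a strictly monotone weighted-mean collection, $K_E$ is a polymatroid for every $E\ge0$ if and only if the collection is graphical.
\item Fix a continuous nondecreasing $\varphi:\R_{\ge0}\to\R_{\ge0}$ with $\varphi(0)=0$, made of finitely many rational linear pieces, and let $\ell_S(A)=\varphi(A(S))$. If $\varphi$ is convex, membership in the cost-weighted closure takes $O(m\log m)$ operations. Otherwise it is coNP-complete.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Part (i) concerns polymatroid structure only; it does not assert that all other weights are computationally hard.

\section{Conclusion}

For graphical e-collections and convex losses, one submodular function determines the allocations in the continuous-closure, their worst post-hoc loss, and the optimal mechanism at each total. With cost weights and NAP, the optimum has an explicit formula and can be computed in near-linear time, so the principal can avoid the factor of $m$ in Example~\ref{ex:equal}. We do not know whether linear optimization is possible in $O(m\log m)$ operations, or how Theorem~\ref{thm:limits}(i) extends beyond strictly monotone weights.

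\appendix

\section{Omitted Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We use the notation from the proof of Lemma~\ref{lem:sub}. Let $O$ be the set of states from which $T$ cannot be reached. We claim that $J_T$ is the largest vector $J$ satisfying
\[
J\le E,\qquad J=0\text{ on }O,\qquad J\le GJ\text{ off }T\cup O.
\]
The first two conditions hold for $J_T$, since $0\le J_T\le\min\{E,H_T\}$. Suppose that $J_T(x)>(GJ_T)(x)$ for some $x\notin T$. Lowering this coordinate to $(GJ_T)(x)$ gives a vector $D$ that satisfies the hypotheses of~\eqref{eq:compare} for $\Sigma_T\setminus\{x\}\supseteq T$. Then $J_T(x)\le D(x)$, a contradiction.

If $J$ is any feasible vector, then $J-J_T\le0$ on $\Sigma_T\cup O$, and $J-J_T\le G(J-J_T)$ elsewhere. From every other state, the chain almost surely reaches $\Sigma_T\cup O$ or is killed. Iteration gives $J\le J_T$, proving the claim. So $\rho(T)=\lambda\cdot J_T$ is the value of a linear program of polynomial size.

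The NAP constraints are equivalent to the linear inequalities $A(T)\le\Delta\rho(T)\|A\|_1$. Separating them amounts to minimizing the submodular function $T\mapsto\Delta\|A\|_1\rho(T)-A(T)$. Submodular minimization takes polynomial time, and polynomial-time separation over a rational polytope gives polynomial-time linear optimization \cite{gls}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
The function $f=h-F$ is submodular, as in the proof of Theorem~\ref{thm:main}(i). Let $T\subseteq T'$, and let $U$ and $U'$ minimize $f$ over the subsets of $T$ and $T'$, respectively. Then
\[
f(U\cup U')\le f(U')+f(U)-f(U\cap U')\le f(U').
\]
This proves both the existence and the monotonicity of $U_T$.

For $\mu\ge0$, define the concave function
\begin{equation}
\label{eq:g}
g_U(\mu)=\min_{S\supseteq U}\sum_{i\in S}c_i(E_i-\mu)=\sum_{i\in U}c_i(E_i-\mu)_+-\sum_{i=1}^mc_i(\mu-E_i)_+.
\end{equation}
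We have $g_U(\rho(U))=0$ for all $U$. For nonempty $U$, $g_U(\mu)\ge0$ if and only if $\mu\le\rho(U)$.

Let $U=U_T$. If $F(U)=0$, then $U$ is empty or, by maximality, consists of all $i\in T$ with $E_i=0$. Both sets are prefixes. Otherwise there are $j\in T$ and $s\in(0,1]$ with $F_j>0$ and $F(U)=F(U_0)+sF_j$, where $U_0=T\cap[j-1]$. Put $U_1=T\cap[j]$.

Among agents with $F_i>0$, the ratio $c_i(E_i-\mu)_+/F_i=(1-\mu/E_i)_+$ is nondecreasing in $i$. Among fractional subsets of $T$ with $F$-weight $F(U)$, a prefix therefore minimizes the sum of the terms $c_i(E_i-\mu)_+$. That is,
\[
g_U(\mu)\ge g_{U_0}(\mu)+s\,c_j(E_j-\mu)_+.
\]
Take $\mu=(1-s)\rho(U_0)+s\rho(U_1)\le\rho(U_1)$. By concavity of $g_{U_0}$, the right side is at least $(1-s)g_{U_0}(\rho(U_0))+s\,g_{U_1}(\rho(U_1))=0$. Hence $\rho(U)\ge\mu$. Since $\psi$ is concave, nondecreasing, and nonnegative, it follows that $f(U)\ge(1-s)f(U_0)+sf(U_1)$.

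So $U_1$ is a minimizer, and $U_1\subseteq U$. Every $i>j$ has $F_i>0$, and $F(U)\le F(U_1)$. Thus $U=U_1$.
\end{proof}

Parts (i) and (iii) of Theorem~\ref{thm:fast} use the following subroutine for the cost-weighted collection.

\begin{lemma}
\label{lem:ratio}
Let $u\ge0$ and $\emptyset\ne S^-\subseteq S^+$, with $n=|S^+\setminus S^-|$. Suppose $C_{S^-}$ and $F(S^-)$ are given. Among the minimizers of $\Gamma(S)=E_S-u(S)$ over $S^-\subseteq S\subseteq S^+$, one of largest cost can be found in $O(1+n\log(n+1))$ operations.
\end{lemma}

\begin{proof}
The term $u(S^-)$ only shifts $\Gamma$, so the algorithm does not need it. Let $D=S^+\setminus S^-$. Let $S^*$ be a minimizer of largest cost, and put $\Gamma^*=\Gamma(S^*)$, $x^*=C_{S^*}$, and $y^*=E_{S^*}$.

Let $\mathcal Z$ be the box of vectors lying between the indicators of $S^-$ and $S^+$. Extend $c$, $F$, and $u$ linearly to $z\in\mathcal Z$, and set $E_z=F(z)/c(z)$ and $\Gamma(z)=E_z-u(z)$. The function
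\[
\Psi(z)=F(z)-c(z)\big(u(z)+\Gamma^*\big)
\]
is concave in each coordinate and nonnegative at the vertices of $\mathcal Z$. So $\Gamma(z)\ge\Gamma^*$ throughout $\mathcal Z$.

\emph{The minimizer is cut off by a line.} Represent $i\in D$ by the point $(t_i,E_i)$, where $t_i=u_i/c_i\ge0$. For $i\in D$ we have
\begin{align*}
0\le\Psi(S^*\setminus\{i\})&=-c_i(E_i-y^*-x^*t_i)-c_iu_i&&\text{if }i\in S^*,\\
0<\Psi(S^*\cup\{i\})&=c_i(E_i-y^*-x^*t_i)-c_iu_i&&\text{if }i\notin S^*.
\end{align*}
Hence
\begin{equation}
\label{eq:half}
S^*\cap D=\{i\in D:E_i\le y^*+x^*t_i\}.
\end{equation}
In particular, after one initial sort we may merge agents that have the same point. We assume from now on that the points are distinct.

\emph{A line comparable with the optimal one.} Compute a centerpoint $(t,a)$ in $O(n)$ operations \cite{jadhav}. This means that every closed half-plane containing $(t,a)$ contains at least $n/3$ of the points. In particular, $t\ge0$. For $x\in[C_{S^-},C_{S^+}]$, put $y=a-tx$ and
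\begin{equation}
\label{eq:lag}
\Lambda(x,z)=y+\frac1x\sum_iz_i(F_i-yc_i-xu_i)=\Gamma(z)+\frac{(c(z)-x)(E_z-y)}{x}.
\end{equation}
As a function of $s=1/x$, this equals $a-t/s+s\,c(z)(E_z-a)+t\,c(z)-u(z)$. It is concave in $s$, with derivative $\delta(z)=tx^2+F(z)-a\,c(z)$.

Choose $x$ to maximize $\min_{z\in\mathcal Z}\Lambda(x,z)$. The minimizing vectors $z$ form a convex set and $\delta$ is affine. The first-order condition therefore supplies a minimizing $z$ for which one of the following holds: $\delta(z)=0$; or $\delta(z)\ge0$ and $x=C_{S^-}$; or $\delta(z)\le0$ and $x=C_{S^+}$. In every case $\delta(z)(c(z)-x)\ge0$. Since
\[
c(z)(E_z-y)=\delta(z)+tx\,(c(z)-x),
\]
the last term of~\eqref{eq:lag} is nonnegative for this $z$. Thus $\Gamma^*\le\Lambda(x,z)\le\Lambda(x,S^*)$. Applying~\eqref{eq:lag} to $S^*$ gives
\begin{equation}
\label{eq:comparable}
(x^*-x)(y^*-y)\ge0.
\end{equation}

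\emph{Recursion.} Split $D$ into $D_-$, $D_0$, and $D_+$ according to the sign of $E_i-y-xt_i$. If $x\le x^*$ and $y\le y^*$, then~\eqref{eq:half} gives $S^*\supseteq D_-\cup D_0$. Otherwise, \eqref{eq:comparable} gives $x\ge x^*$ and $y\ge y^*$, with at least one inequality strict. Then $S^*\cap D$ lies in $D_-$, apart from possibly the single point $(0,y)\in D_0$. Solve both restricted problems and keep the better answer, breaking ties by cost.

The two sets of undecided agents are disjoint. Each has size at most $2n/3+1$, because the line passes through the centerpoint. This is at most $3n/4$ for $n\ge12$, and smaller instances are solved by enumeration.

It remains to find the split in $O(n)$ operations. As a function of $s$, $\min_z\Lambda$ is the sum of $-t/s$, an affine function, and $n$ terms of the form $\min\{0,\alpha_i+\beta_is\}$. Test the one-sided derivatives at the endpoints, and then repeatedly at the median of the remaining breakpoints. After each test, absorb the terms whose sign is settled into the affine part. In $O(n)$ operations this finds either a maximizer or an open interval without breakpoints that contains one. The split is constant on such an interval. The recursion has logarithmic depth and linear work per level.
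\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(i)]
Check the coordinate bounds and the budget directly. For $A\ne0$, put $u=A/(\Delta\|A\|_1)$. The remaining constraints say that $\Gamma(S)\ge0$ for all nonempty $S$. Adding the agent with the smallest e-value to a nonempty set cannot increase $\Gamma$. So Lemma~\ref{lem:ratio}, with $S^-=\{1\}$ and $S^+=[m]$, finds a violated constraint if there is one.

For the lower bound, take $c_i=\Delta=B=1$, $A_i=1/m$, and $E_i=x_i/m$ with $x\ge0$. Membership is equivalent to $x(S)\ge|S|^2$ for all $S$. Together with $x([m])=m^2$, these inequalities describe the permutohedron whose vertices are the permutations of $(1,3,\dots,2m-1)$. The further test $\sum_ix_i^2=\sum_i(2i-1)^2$ leaves exactly these $m!$ vertices, by strict convexity. The extra tests cost $O(m)$ operations. By \citet{benor}, deciding a subset of $\R^m$ with $k$ connected components requires depth $\Omega(\log k)-O(m)$.
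\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(ii)]
Assume $\P_\Delta\ne\{0\}$. We must maximize~\eqref{eq:value}. Let $L_{k,j}(W)$ be the $j$th affine function in the definition~\eqref{eq:explicit} of $q_k$.

\emph{Computing one line.} For each $k$, store the sums of $c$ and $F$ over $T_k$ in the nodes of a balanced binary tree with leaves $1,\dots,m$. Consecutive trees differ along one path, so all of them can be built in $O(m\log m)$ operations by copying paths.

For nonempty $U=T_k\cap[j]$, we have $\rho(U)=E_{U\cup[l]}$, where $l$ is the largest index with $g_U(E_l)\ge0$. By~\eqref{eq:g}, this test needs only the sums of $c$ and $F$ over $U$, over $T_k\cap[\min\{j,l\}]$, and over $[l]$. Binary search for $l$ is therefore a single descent of the tree. The coefficients of $L_{k,j}$ cost $O(\log m)$ operations.

\emph{Evaluating one total.} Fix $W$, and apply Lemma~\ref{lem:prefix} with $\psi(e)=\Delta We$. Let $j_k(W)$ be the largest element of $U_{T_k}\cup\{0\}$. This index is nondecreasing in $k$. Given a range of indices containing it, we find it by taking the largest $j$ in the range that minimizes $L_{k,j}(W)$, and stepping down to an element of $T_k\cup\{0\}$.

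Do this for the middle value of $k$, and recurse on both sides with the ranges split at $j_k(W)$. Each of the $O(\log m)$ levels inspects $O(m)$ lines. In $O(m\log^2m)$ operations we obtain an active line for every $q_k$ at $W$. These lines give the greedy allocation, $\Val(W)$, and a supergradient of $\Val$ at $W$.

\emph{Choosing the total.} We run the same recursion with $W$ unknown. Maintain an open interval $I$, initially $(0,\bar W)$, whose closure contains a maximizer of $\Val$ and on which $j_k$ is constant for every $k$ treated so far.

The ranges at the next level contain $O(m)$ lines. Compute the lower envelope for each range; it agrees with the corresponding $q_k$ on $I$. Sort the $O(m)$ breakpoints. A binary search using $O(\log m)$ supergradients shrinks $I$ until it contains none of them. Each of these $q_k$ is now affine on $I$. A line that lies above $q_k$ and touches it inside $I$ agrees with it on all of $I$. So $j_k$ is constant on $I$, as required.

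After the last level, one more binary search removes from $I$ the points at which some $q_k(W)$ crosses $W$. Then $\Val$ is affine on $I$, and one endpoint is optimal. We have used $O(\log^2m)$ evaluations, for a total of $O(m\log^4m)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(iii)]
Assume $\P_\Delta\ne\{0\}$ and $L>0$, and first fix $W\in(0,\bar W]$. Let $K=K(\Delta W\rho)$. The slice of $\P_\Delta$ at $W$ consists of those $A\in K$ with $A\le F$ and total $W$. By (E1) and (E2), every maximal element of $K\cap\{A\le u\}$ has total
\[
R(u)=\min_{S\subseteq[m]}\{\Delta WE_S+u([m]\setminus S)\}.
\]
Lemma~\ref{lem:ratio} evaluates $R$ in $O(m\log m)$ operations.

\emph{The allocation.} Let $\eta>0$ divide $2L$. For $p=L,L-\eta,\dots,-L$ in turn, raise the coordinates of $u$ one at a time to $d_i(p)$. This gives a chain $0=u^0\le u^1\le\cdots$ of $O(mL/\eta)$ vectors ending at $F$, and $R(F)\ge W$. Any coordinate of any $u^k$ is available in $O(1)$ operations. Let $i_k$ be the coordinate treated at step $k$.

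By bisection, find the first $n$ with $R(u^n)\ge W$. End the chain there, and shorten its last increment to $W-R(u^{n-1})$. Then $R(u^n)=W$, since $R$ has the form $\min\{\alpha+u_i,\beta\}$ in each coordinate.

Starting from $A^0=0$, obtain $A^k$ by raising coordinate $i_k$ as far as $K\cap\{A\le u^k\}$ allows. Each $A^k$ is maximal in that set, so its total is $R(u^k)$. Hence $A=A^n$ lies in the slice.

\emph{Its value.} Every $A'$ in the slice satisfies
\[
V(A')=V(0)-LW+\int_{-L}^L\sum_i\min\{A'_i,d_i(p)\}\,dp.
\]
The integrand is nonnegative, nonincreasing in $p$, and at most $\min\{W,R(d(p))\}$. For $A'=A$, it attains this bound at every grid point. Thus $V(A)\ge V(A')-\eta W$ throughout the slice.

\emph{Computing it.} Call $S$ tight at step $k$ if $A^k(S)=\Delta WE_S$. The tight sets are the zeros of the nonnegative submodular function $\Delta WF(S)-C_SA^k(S)$, so there is a largest one, $S_k$. Tight sets stay tight, so $S_k$ grows with $k$. A set attains $R(u^k)$ exactly when it is tight and $A^k=u^k$ outside it. Therefore $S_k$ is also the largest set attaining $R(u^k)$.

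Compute $S_0$ and $S_n$. Given $S_{k'}\ne S_{k''}$ with $k''>k'+1$, apply Lemma~\ref{lem:ratio} between these sets at the middle index, and recurse. When the lower set is empty, force in the agent of the upper set with the smallest e-value and compare the result with $\emptyset$. The undecided sets at each depth are disjoint. We thus learn when every agent enters the chain $(S_k)$ in $O(m\log m\,\log(n+1))$ operations.

These entry times determine $A$. Agents in $S_0$ receive zero, and an agent $i\notin S_n$ receives $u_i^n$. If $S_k\ne S_{k-1}$, their difference contains $i_k$. Every other agent $i$ in the difference receives $u_i^{k-1}$, and tightness of $S_k$ determines $A_{i_k}$.

\emph{Choosing the total.} The optimal value $M(W)$ over the slice is concave in $W$, and we can evaluate it from below with error at most $\eta\bar W$. Scaling an allocation down shows that $M(W)\ge M(W')-L(W'-W)$ for $W\le W'$.

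Starting from $[0,\bar W]$, evaluate the two trisection points and discard the outer third next to the smaller computed value. By concavity, the maximum of $M$ over the remaining interval drops by at most $\eta\bar W$. After $k$ rounds, return the allocation at the left endpoint, which is zero if that endpoint is zero. Its error is at most $(k+1)\eta\bar W+(2/3)^kL\bar W$. Taking $k=\Theta(\log(1/\epsilon))$ and $\eta=\Theta(\epsilon L/k)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(i)]
For a graphical collection, $K_E=K(\rho)$ is a polymatroid by Lemma~\ref{lem:sub}. Conversely, given a strictly monotone collection, define
\[
\lambda=w_{[m]},\qquad G_{jj}=0,\qquad G_{ji}=\frac{w_{[m]\setminus\{j\},i}-\lambda_i}{\lambda_j}\quad(i\ne j).
\]
The matrix $G$ is stochastic and irreducible. Its graphical weights $w'$ agree with $w$ on sets of size at least $m-1$. Suppose $w\ne w'$, and let $S$ be a largest nonempty set with $w_S\ne w'_S$. Then $|S|\le m-2$. Choose $x\in\R^S$ with $\delta=(w_S-w'_S)\cdot x>0$.

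Let $t_T$ be the mean of $\tau_T$ under the initial law $\lambda$, and choose $\epsilon>0$ with $\epsilon t_S<\delta$. Let $f_i$ be the mean of $x_{Z_{\tau_S}}+\epsilon\tau_S$ when the chain starts at $i$. Then $f=x$ on $S$, and the strong Markov property gives
\[
w_S\cdot f=w'_S\cdot x+\delta,\qquad w_T\cdot f=w'_T\cdot f=w'_S\cdot x+\epsilon(t_S-t_T)\quad\text{for }T\supsetneq S.
\]
Put $E_i=1+\eta f_i$, with $\eta>0$ so small that $\min_iE_i\ge(1-1/m)\max_iE_i>0$. On strict supersets of $S$, the value $E_T$ is nondecreasing in $T$ and smaller than $E_S$. So $\rho(T)=E_T$ on these sets, and $\rho(S)=\rho(S\cup\{j\})$ for some $j\notin S$. However,
\[
\rho([m])-\rho([m]\setminus\{j\})=\eta\epsilon\lambda_j>0.
\]
Hence $\rho$ is not submodular.

For any nonempty $T$, spread the amount $\rho(T)$ equally over $T$. A set $U\supseteq T$ receives $\rho(T)\le E_U$. Any other nonempty $U$ receives at most $(1-1/m)\max_iE_i\le E_U$. So this allocation lies in $K_E$, and $\max_{A\in K_E}A(T)=\rho(T)$. By (E2), $K_E$ is not a polymatroid.
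\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(ii)]
A convex $\varphi$ is the maximum of finitely many affine functions $x\mapsto sx+b$ with $s\ge0$. For each one, Lemma~\ref{lem:ratio}, with $S^-=\{1\}$ as before, tests whether $E_S-sA(S)/\Delta\ge b/\Delta$ for all nonempty $S$.

Now suppose $\varphi$ is not convex. A violated constraint certifies non-membership, so the problem is in coNP. There is a breakpoint $\theta>0$ with left slope $s_1$ and right slope $s_2$, where $s_1>s_2\ge0$. In particular, $\varphi(\theta)>0$. Put $s=(s_1+s_2)/2$ and $\kappa=(s_1-s_2)/2$. For some rational $\eta\in(0,\theta)$,
\[
\bar\varphi(x):=\varphi(\theta)+s(x-\theta)=\varphi(x)+\kappa|x-\theta|\qquad\text{whenever }|x-\theta|\le\eta.
\]
We reduce from \textsc{Partition}: given positive integers $n_1,\dots,n_k$ with sum $2n$, decide whether some subset sums to $n$. Let $\gamma=\kappa\eta/(nk\,\varphi(\theta+\eta))$, and create agents $0,1,\dots,k$ with
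\begin{align*}
c_0&=1,&A_0&=\theta-\eta,&\Delta F_0&=\bar\varphi(\theta-\eta)>0,\\
c_i&=\gamma,&A_i&=\eta n_i/n,&\Delta F_i&=sA_i\qquad(1\le i\le k).
\end{align*}
Take $E_i=F_i/c_i$ and $B=\infty$. Choose a rational $\Delta>0$, depending only on $\varphi$, so small that $A\le F$.

The constraint for $S$ is $C_S\,\varphi(A(S))\le\Delta F(S)$. If $S$ is nonempty and omits agent $0$, it holds because
\[
C_S\,\varphi(A(S))\le k\gamma\,\varphi(2\eta)\le\kappa\eta/n\le sA(S).
\]
If $0\in S$, then $|A(S)-\theta|\le\eta$ and $\Delta F(S)=\bar\varphi(A(S))$. The constraint becomes
\[
\gamma\,(|S|-1)\,\varphi(A(S))\le\kappa\,|A(S)-\theta|.
\]
The left side is at most $\kappa\eta/n$, and it is positive when $A(S)=\theta$. The right side is an integer multiple of $\kappa\eta/n$. So the constraint fails exactly when $A(S)=\theta$, that is, when $\sum_{i\in S\setminus\{0\}}n_i=n$. The allocation lies outside the closure if and only if a partition exists.
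\end{proof}

\end{document}
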